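# Entropy Bounds on the Price of Not Having Full Information in Combinatorial Problems with Disruptions and Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner faces a linear combinatorial problem whose cost coefficients are raised by independent random disruptions, and may probe $B$ coefficients before choosing a solution. Lozano and Borrero bounded the expected loss from replacing a probing plan by a fixed smaller plan. We extend their theorem by allowing the smaller plan to be chosen in hindsight, at a charge that depends on its mutual information with the disruptions. It follows that the price of not having full information is at most $\sqrt{3v\kappa_B}$, where $v$ is the largest sum of squared cost increases in a solution and $\kappa_B$ is a covering exponent of the feasible set.

We prove a worst-case converse for every feasible set whose solutions have at most $k\le B$ components. Over all costs and all subfamilies of that set, the exponent determines the largest ratio of the squared price to $v$, up to a constant factor in the budget, a factor $O(\log k)$, and an additive term $\log(2B)$. We also study shortest paths in lattice networks of fixed dimension $D\ge2$, with cost increases at most one and optimal paths of at most $k$ arcs. There the worst-case price is $\Theta(k(k/B)^{1/(2D-2)})$ for budgets between $k$ and a small multiple of $k^D$. Probing a corridor around one simulated shortest path attains this rate in expectation.

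**Keywords:** optimization under uncertainty • probing • value of information • mutual information • shortest paths

## 1. Introduction

Our starting point is the deterministic problem

$$\min\Big\{\sum_{i\in x}c_i : x\in\mathcal X\Big\},$$

where $\mathcal X$ is a nonempty family of subsets of $\mathcal N=\{1,\dots,N\}$. In the model of Lozano and Borrero (2024), a disruption may raise each coefficient, and a planner may learn the status of a limited number of components before selecting $x$.

In their experiments, probing a small fraction of the components recovers much of the benefit of full information. Their explicit bounds do not explain this, because those bounds sum over all unprobed components and ignore $\mathcal X$. Lozano and Borrero suggest that better problem-dependent bounds may exist. We give such a bound for an arbitrary feasible set and determine how close it is to the best possible.

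### 1.1. Problem Statement

Component $i$ costs $c_i+d_i\xi_i$, where $d_i\ge0$ and the $\xi_i$ are independent Bernoulli variables with means $p_i$. Let $Z_i=d_i(p_i-\xi_i)$ be the amount by which this cost falls below its mean. For a vector $w$ and a set $x$, write $w(x)=\sum_{i\in x}w_i$.

A *probing plan* is a set $\mathcal P\subseteq\mathcal N$. After observing $(\xi_i)_{i\in\mathcal P}$, the planner evaluates each solution by its conditional expected cost

$$C_{\mathcal P}(\xi,x)=\sum_{i\in x}(c_i+p_id_i)-Z(x\cap\mathcal P)$$

and executes a minimizer $x^{\xi,\mathcal P}$. The actual cost of $x$ is $C_{\mathcal N}(\xi,x)$. Ties are broken by a fixed order on $\mathcal X$, so the decision uses no unobserved information. Appendix A treats optimistic tie-breaking.

### 1.2. Mathematical Formulation

For $i\notin\mathcal P$, the variable $Z_i$ has mean zero and is independent of $x^{\xi,\mathcal P}$. The expected actual cost of plan $\mathcal P$ is therefore

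$$\gamma(\mathcal P)=\mathbb E\,C_{\mathcal N}(\xi,x^{\xi,\mathcal P})=\mathbb E\min_{x\in\mathcal X}C_{\mathcal P}(\xi,x).\tag{1}$$

For an integer budget $B$, let $\Gamma_B=\min\{\gamma(\mathcal P):|\mathcal P|\le B\}$. The *value of information* is $\Gamma_0-\Gamma_B$. The *price of not having full information*, or simply the price, is $\Gamma_B-\Gamma_N$.

Once its mean-zero terms are removed, Theorem 1 of Lozano and Borrero (2024) states that, for $\mathcal Q\subseteq\mathcal P$,

$$0\le\gamma(\mathcal Q)-\gamma(\mathcal P)\le\mathbb E\,Z\big((x^{\xi,\mathcal P}\cap\mathcal P)\setminus\mathcal Q\big).\tag{2}$$

With $\mathcal B$ an optimal plan for budget $B$, they deduce

$$\Gamma_0-\Gamma_B\le\sum_{i\in\mathcal N}d_ip_i(1-p_i),\qquad \Gamma_B-\Gamma_N\le2\sum_{i\notin\mathcal B}d_ip_i(1-p_i).\tag{3}$$

Throughout, $v=\max_{x\in\mathcal X}\sum_{i\in x}d_i^2$. Logarithms are natural unless a base is shown.

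### 1.3. Statement of Contribution

1. Theorem 1 replaces the fixed set $\mathcal Q$ in (2) by a random set $S$ that may depend on all the disruptions. The additional term is at most $\sqrt{2vI(\xi;S)}$, where $I$ is mutual information. Inequality (2) is the case of constant $S$. On a simple network, (2) gives $\Omega(n)$ for every plan within the budget, whereas Theorem 1 gives $O(\sqrt n)$.

2. Theorem 2 gives $\Gamma_B-\Gamma_N\le\sqrt{3v\kappa_B(\mathcal X)}$ for every instance. The exponent $\kappa_B(\mathcal X)$ measures how many plans of size $B$ are needed to nearly contain every solution.

3. Theorem 3 is a converse. Suppose that solutions have at most $k\le B$ components. Let $\Pi_B(\mathcal X)$ be the supremum of $(\Gamma_B-\Gamma_N)^2/v$ over all instances with $v>0$ whose feasible set is a subfamily of $\mathcal X$. For a universal constant $C_0$,
$$\frac{\kappa_{C_0B}(\mathcal X)}{C_0\log(ek)}-\log(2B)\;\le\;\Pi_B(\mathcal X)\;\le\;3\kappa_B(\mathcal X).\tag{4}$$
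In the same worst-case sense, with $d_i\le1$, we characterize when a budget linear in $k$ makes the price an arbitrarily small fraction of $k$.

4. Theorem 4 concerns shortest paths in lattice networks with $d_i\le1$ and optimal paths of at most $k$ arcs. It determines the worst-case price up to constants that depend only on the dimension. In the plane the answer is $\Theta(k^{3/2}/\sqrt B)$, for $B$ between $k$ and a small multiple of $k^2$.

Our lower bounds are worst-case statements. They do not estimate the price of a particular cost vector.

## 2. Literature Review

Artstein and Wets (1993) study information acquisition in stochastic programs. Goel et al. (2010) and Guha and Munagala (2012) design approximation algorithms that compete with the best budgeted probing policy for particular problems. Ma et al. (2024) use the monotonicity of $\gamma$ to obtain bounds within a branch-and-bound method. The closest results to ours are (2) and (3), which compare budgeted probing with full information for an arbitrary feasible set.

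Comparison with full information is also the subject of work on stochastic optimization with few queries. Examples include spanning trees (Goemans and Vondrák 2006), packing problems (Maehara and Yamaguchi 2017, Dughmi et al. 2022), matching (Behnezhad 2026), and vertex cover (van den Brand et al. 2026). These papers exploit structure such as exchange properties, duality, or contention resolution. Dughmi et al. ask which packing problems admit small query sets, and Corollary 2 addresses an additive, worst-case analogue of that question in the present model. Probing the optima of simulated scenarios is an established idea, used both by Dughmi et al. and by Lozano and Borrero.

Other sparsification results reduce the number of rules in a decision list (Lovett et al. 2021) or of indices in a Gaussian supremum (De et al. 2024, Nadimpalli 2026). Their size bounds are dimension-free but at least exponential in a width or accuracy parameter. Karntikoon et al. (2024) use few probes to estimate distances in randomly weighted road-like networks, whereas our planner must produce a path.

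We use several known tools:

- Theorem 1 combines the selection-bias argument of Russo and Zou (2020) with the entropy method (Boucheron et al. 2013).
- Lemma 2 follows the theme that a set family either has an efficient cover or supports a well-spread distribution (Talagrand 2010, Alweiss et al. 2021). Theorem 3 also uses Sudakov minoration for Bernoulli processes (Talagrand 1993, 2021).
- Counting coarse versions of a path is standard in first-passage percolation (Kesten 1993, Alexander 1997). Our lower-bound network is a variant of the hierarchical lattices of Derrida and Griffiths (1989).

## 3. Theoretical Bounds on the Performance of Probing

Section 3.1 extends (2). Section 3.2 converts the extension into a bound in terms of $\mathcal X$, and Section 3.3 proves the converse.

We repeatedly use the Gibbs variational identity. If $\mu$ and $\nu$ are distributions on a finite set and $\mu_g\propto\mu e^g$, then

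$$\mathrm{KL}(\nu\|\mu)-\mathbb E_\nu g+\log\mathbb E_\mu e^g=\mathrm{KL}(\nu\|\mu_g)\ge0.\tag{5}$$

### 3.1. Bounds from Plans Chosen in Hindsight

Lemma 1 controls the lower tail of an optimal estimated cost.

**Lemma 1.** *Let $\mathcal Y\subseteq\mathcal X$ be nonempty, with $\sum_{i\in x}d_i^2\le\bar v$ for all $x\in\mathcal Y$. For a plan $\mathcal Q$, put $f(\xi)=\min_{x\in\mathcal Y}C_{\mathcal Q}(\xi,x)$. Then*
$$\log\mathbb E\,e^{\lambda(\mathbb Ef-f)}\le\lambda^2\bar v/2\qquad\text{for all }\lambda\ge0.$$

**Proof.** Let $g=\mathbb Ef-f$, and let $g_i$ be the smaller of the two values of $g$ obtained by varying $\xi_i$ alone. If $x$ attains $f(\xi)$, then $0\le g-g_i\le d_i\mathbf 1\{i\in x\}$. Hence $\sum_i(g-g_i)^2\le\bar v$.

The modified logarithmic Sobolev inequality (Boucheron et al. 2013, Theorem 6.6) applies to any function $g$ of independent variables and any functions $g_i$ that do not depend on the $i$th variable. With $\psi(u)=e^u-u-1$, it states that

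$$\lambda\mathbb E[ge^{\lambda g}]-\mathbb E[e^{\lambda g}]\log\mathbb E[e^{\lambda g}]\le\sum_i\mathbb E\big[e^{\lambda g}\psi(-\lambda(g-g_i))\big].$$

Since $\psi(-u)\le u^2/2$ for $u\ge0$, the right side is at most $(\lambda^2\bar v/2)\mathbb Ee^{\lambda g}$. Thus $\lambda^{-1}\log\mathbb Ee^{\lambda g}$ has derivative at most $\bar v/2$. It tends to $\mathbb Eg=0$ as $\lambda\downarrow0$, and integration gives the claim. □

For a random set $S$, write $\mathbb E\gamma(S)=\sum_{\mathcal Q}\Pr[S=\mathcal Q]\gamma(\mathcal Q)$. Even if $S$ is defined using all of $\xi$, the planner can achieve this cost by generating $S$ from an independent simulated scenario.

**Theorem 1.** *Let $\mathcal P\subseteq\mathcal N$, and let $S$ be a random subset of $\mathcal P$ having any joint distribution with $\xi$. Put $v_{\mathcal P}=\max_\xi\sum_{i\in x^{\xi,\mathcal P}}d_i^2\le v$. Then*

$$0\le\mathbb E\gamma(S)-\gamma(\mathcal P)\le\mathbb E\,Z\big((x^{\xi,\mathcal P}\cap\mathcal P)\setminus S\big)+\sqrt{2v_{\mathcal P}\,I(\xi;S)}.\tag{6}$$

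**Proof.** For fixed $\mathcal Q\subseteq\mathcal P$, independence gives $\gamma(\mathcal Q)=\mathbb E\,C_{\mathcal P}(\xi,x^{\xi,\mathcal Q})\ge\gamma(\mathcal P)$. This proves the lower bound.

Let $\mathcal Y=\{x^{\xi,\mathcal P}:\xi\in\{0,1\}^N\}$. Define $f_{\mathcal Q}(\xi)=\min_{x\in\mathcal Y}C_{\mathcal Q}(\xi,x)$ and $m_{\mathcal Q}=\mathbb Ef_{\mathcal Q}$. By (1), $\gamma(\mathcal Q)\le m_{\mathcal Q}$. For every outcome of $(\xi,S)$,

$$f_S(\xi)\le C_S(\xi,x^{\xi,\mathcal P})=C_{\mathcal P}(\xi,x^{\xi,\mathcal P})+Z\big((x^{\xi,\mathcal P}\cap\mathcal P)\setminus S\big).\tag{7}$$

For $\lambda>0$ and each possible value $\mathcal Q$ of $S$, identity (5) and Lemma 1 give

$$\lambda\,\mathbb E[m_{\mathcal Q}-f_{\mathcal Q}(\xi)\mid S=\mathcal Q]\le\mathrm{KL}\big(\mathrm{Law}(\xi\mid S=\mathcal Q)\,\|\,\mathrm{Law}(\xi)\big)+\lambda^2v_{\mathcal P}/2.$$

The divergence averages to $I(\xi;S)$. Averaging over $\mathcal Q$ and optimizing $\lambda$ yields

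$$\mathbb E\gamma(S)\le\mathbb Em_S\le\mathbb Ef_S(\xi)+\sqrt{2v_{\mathcal P}I(\xi;S)}.$$

Now take expectations in (7). □

The elementary case of constant $S$ already gives the exact form of the bounds in (3).

**Corollary 1.** *Let $a_1\ge\dots\ge a_N$ be the numbers $d_ip_i(1-p_i)$ in sorted order. For $0\le B\le N$,*
$$\Gamma_0-\Gamma_B\le\sum_{j\le B}a_j,\qquad\Gamma_B-\Gamma_N\le\sum_{j>B}a_j.$$
*For every $d$ and $p$, some instance attains both bounds.*

**Proof.** Since $\mathbb E\max\{Z_i,0\}=d_ip_i(1-p_i)$, taking $S=\mathcal Q$ in (6) gives
$$\gamma(\mathcal Q)-\gamma(\mathcal P)\le\sum_{i\in\mathcal P\setminus\mathcal Q}d_ip_i(1-p_i).$$
For the first bound, take $\mathcal Q=\emptyset$ and $\mathcal P$ optimal. For the second, take $\mathcal P=\mathcal N$ and let $\mathcal Q$ index the $B$ largest terms. If every subset is feasible and $c_i=-p_id_i$, then $\gamma(\mathcal P)=-\sum_{i\in\mathcal P}d_ip_i(1-p_i)$, and both bounds are equalities. □

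The next example shows what a nonconstant $S$ adds. A *switch of size $\delta$* consists of two parallel routes. One is an uncertain arc of cost $\delta\xi_i$ with $p_i=1/2$, and the other has fixed cost $\delta/2$.

**Remark 1.** Join an origin to a destination by two disjoint chains, each with $n$ switches of size one, and let $B=n$. Each chain is strictly cheaper under full information with probability at least $1/4$. Conditioning on one of its arcs being undisrupted cannot reduce this probability, and a disrupted arc is never used. Hence every uncertain arc satisfies $\mathbb E[Z_i\mathbf 1\{i\in x^{\xi,\mathcal N}\}]\ge1/16$.

For $\mathcal P=\mathcal N$, the right side of (2) is therefore at least $n/16$ for *every* $\mathcal Q$ with $|\mathcal Q|\le B$. In Theorem 1, let $S$ be the uncertain arcs of the chain used by $x^{\xi,\mathcal N}$. The first term of (6) vanishes and $I(\xi;S)\le\log2$, so $\Gamma_B-\Gamma_N\le\sqrt{2n\log2}$.

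### 3.2. Upper Bound on the Price of Not Having Full Information

Define the *covering exponent* $\kappa_B(\mathcal X)$ by

$$e^{-\kappa_B(\mathcal X)}=\max_\rho\min_{x\in\mathcal X}\mathbb E_{\mathcal Q\sim\rho}\,e^{-|x\setminus\mathcal Q|}=\min_\mu\max_{|\mathcal Q|\le B}\mathbb E_{x\sim\mu}\,e^{-|x\setminus\mathcal Q|}.\tag{8}$$

Here $\rho$ ranges over distributions on plans of size at most $B$, and $\mu$ over distributions on $\mathcal X$. The second equality is the minimax theorem.

The exponent depends on neither costs nor probabilities, and it cannot increase when $\mathcal X$ is replaced by a subfamily. If every solution has at most $s$ components outside one of $M$ given plans of size at most $B$, then $\kappa_B\le s+\log M$. In particular, $0\le\kappa_B\le k$ when solutions have at most $k$ components.

**Theorem 2.** *Every instance satisfies $\Gamma_B-\Gamma_N\le\sqrt{3v\,\kappa_B(\mathcal X)}$.*

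**Proof.** Let $\rho$ be optimal in (8), and write $x=x^{\xi,\mathcal N}$. Given $\xi$, draw $S$ from the distribution $\rho_\xi(\mathcal Q)\propto\rho(\mathcal Q)e^{-|x\setminus\mathcal Q|}$. By (5) and (8),

$$\mathrm{KL}(\rho_\xi\|\rho)+\mathbb E\big[|x\setminus S|\,\big|\,\xi\big]=-\log\mathbb E_{\mathcal Q\sim\rho}e^{-|x\setminus\mathcal Q|}\le\kappa_B.$$

Put $s=\mathbb E|x\setminus S|$ and $I=I(\xi;S)$. Since $I\le\mathbb E\,\mathrm{KL}(\rho_\xi\|\rho)$, we have $s+I\le\kappa_B$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb EZ(x\setminus S)\le\sqrt{vs}$. Because $|S|\le B$, Theorem 1 implies

$$\Gamma_B-\Gamma_N\le\sqrt{vs}+\sqrt{2vI}\le\sqrt{3v(s+I)}\le\sqrt{3v\kappa_B}.\qquad\square$$

### 3.3. Lower Bound on the Worst-Case Price

In this section all solutions have at most $k\ge1$ components. Lemma 2 turns a large covering exponent into weights and a random solution. The solution has large expected weight, but a small plan is unlikely to capture much of it.

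**Lemma 2.** *Let $A\ge1$ be a budget with $\kappa=\kappa_A(\mathcal X)>0$. Put $\ell=1+\log(k/\kappa)$ and $h=\kappa/(10\ell)$. There are a distribution $\nu$ on $\mathcal X$ and weights $w\in(0,1]^N$ such that $\mathbb E_\nu w(x)\ge h$ and*

$$\nu\{x:w(x\cap\mathcal Q)\ge z\}\le\exp\Big(\frac{2h|\mathcal Q|}{A}-\frac z2\Big)\qquad\text{for all }\mathcal Q\subseteq\mathcal N,\ z\ge0.\tag{9}$$

**Proof.** Let $\mu$ be optimal in (8), and put $t=2h/A$. For a distribution $\nu$ on the support of $\mu$, with marginals $y_i=\nu\{x:i\in x\}$, define

$$\Phi_\lambda(\nu)=\mathrm{KL}(\nu\|\mu)+\Psi_\lambda(y),\qquad\Psi_\lambda(y)=t\sum_i\log(1+\lambda y_i/t).$$

For $0<\lambda\le1$, choose a minimizer $\nu_\lambda$, which exists by compactness, and let $F(\lambda)$ be the minimum. At the marginals $y$ of $\nu_\lambda$, set

$$w_i=\frac{\partial\Psi_\lambda}{\partial y_i}=\frac{\lambda t}{t+\lambda y_i}\in(0,1],\qquad E_\lambda=\sum_iy_iw_i=\mathbb E_{\nu_\lambda}w(x).$$

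*Step 1: some $\lambda$ has $E_\lambda\ge h$.* Suppose not. Evaluate $\Phi_{2\lambda}$ at $\nu_\lambda$ and use $\log\frac{1+2u}{1+u}\le\frac u{1+u}$. This gives $F(2\lambda)\le F(\lambda)+E_\lambda$ for $\lambda\le1/2$. Also $F(\lambda)\le\Phi_\lambda(\mu)\le\lambda k$. Starting from $\lambda=2^{-J}$ with $J=\lceil\log_2(2k/\kappa)\rceil$, we obtain

$$F(1)\le\kappa/2+Jh.$$

At $\lambda=1$, let $U=\{i:y_i\ge t\}$. Each $i\in U$ contributes at least $t/2$ to $E_1<h$, so $|U|\le A$. Each $i\notin U$ has $w_i\ge1/2$, so $\mathbb E_{\nu_1}|x\setminus U|\le2h$. By (8) and (5),

$$\kappa\le-\log\mathbb E_\mu e^{-|x\setminus U|}\le\mathrm{KL}(\nu_1\|\mu)+\mathbb E_{\nu_1}|x\setminus U|\le\kappa/2+(J+2)h.$$

But $J+2\le\log_2(k/\kappa)+4<5\ell$, so the right side is less than $\kappa$. This is a contradiction.

*Step 2: the minimizer satisfies (9).* Fix $\lambda$ with $E_\lambda\ge h$, and put $\nu=\nu_\lambda$. Let $\nu'$ be any distribution on the support of $\mu$, with marginals $y'$. By concavity of $\Psi_\lambda$ and minimality of $\nu$,

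$$\mathrm{KL}(\nu'\|\mu)+w\cdot y'\ge\Phi_\lambda(\nu')-\Psi_\lambda(y)+w\cdot y\ge\mathrm{KL}(\nu\|\mu)+w\cdot y.$$

Thus $\nu$ minimizes $\mathrm{KL}(\nu'\|\mu)+\mathbb E_{\nu'}w(x)$ over $\nu'$. By (5), $\nu\propto\mu e^{-w(x)}$, and the two ends of the last display differ by exactly $\mathrm{KL}(\nu'\|\nu)$.

Put $r_i=(t+\lambda y_i')/(t+\lambda y_i)$. Then $w_i(y_i'-y_i)=t(r_i-1)$, and therefore

$$0\le\Phi_\lambda(\nu')-\Phi_\lambda(\nu)=\mathrm{KL}(\nu'\|\nu)-t\sum_i(r_i-1-\log r_i).$$

For $r>0$ we have $r-1-\log r\ge\max\{0,r/2-1\}$. Also $tr_i\ge w_iy_i'$. Keeping only the terms with $i\in\mathcal Q$ gives

$$\mathrm{KL}(\nu'\|\nu)\ge\tfrac12\mathbb E_{\nu'}w(x\cap\mathcal Q)-t|\mathcal Q|.$$

If the event in (9) has positive probability, let $\nu'$ be $\nu$ conditioned on it. The left side is then minus the logarithm of that probability, and (9) follows. □

We need two standard facts about independent uniform signs $\varepsilon_i$.

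The first is Sudakov minoration (Talagrand 1993; Talagrand 2021, Chapter 6). There is a universal $\alpha\in(0,1]$ such that, if $u^1,\dots,u^M\in[-1,1]^N$ have pairwise Euclidean distances at least $a$, then

$$\mathbb E\max_j\sum_i\varepsilon_iu^j_i\ge\alpha\min\{a\sqrt{\log M},\,a^2\}.\tag{10}$$

The second is the sub-Gaussian maximal inequality. For any $M$ vectors of Euclidean norm at most $\sigma$,

$$\mathbb E\max_j\sum_i\varepsilon_iu^j_i\le\sigma\sqrt{2\log M}.\tag{11}$$

Fix the universal constants $\beta=\alpha^2/16$ and $C_0=\lceil5120/\beta^2\rceil$.

**Theorem 3.** *Let $B\ge k$, and suppose that $\kappa=\kappa_{C_0B}(\mathcal X)>0$ satisfies $\kappa\ge C_0\ell\log(2B)$, where $\ell=1+\log(k/\kappa)$. There is an instance on a subfamily of $\mathcal X$, with $c_i=0$, $0<d_i\le1$, and $p_i=1/2$, for which*

$$\Gamma_B-\Gamma_N\ge\sqrt{\frac{v\kappa}{C_0\ell}}\qquad\text{and}\qquad v\ge\frac{\kappa}{20\ell}.$$

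**Proof.** Apply Lemma 2 with $A=C_0B$, and set $d_i=\sqrt{w_i}$. The hypothesis gives

$$h\ge512\beta^{-2}\log(2B).\tag{12}$$

*Step 1: equalizing the solutions.* Since $w(x)\le k$ and $\mathbb E_\nu w(x)\ge h$, the event $w(x)\ge h/2$ has probability at least $h/(2k)\ge1/k$. On this event, $1\le w(x)\le d(x)\le k$. Split the event according to the pair $(\lfloor w(x)\rfloor,\lfloor d(x)\rfloor)$. Some part has probability at least $k^{-3}$.

Let $\bar\nu$ be $\nu$ conditioned on that part, and let $W$ be the least value of $w(x)$ on its support. On this support,

$$h/2\le W\le w(x)\le2W,\qquad|d(x)-d(x')|\le1.$$

Say that $\mathcal Q$ *captures* $x$ if $w(x\cap\mathcal Q)\ge\beta W$. By (9), a fixed plan of size at most $B$ captures $x\sim\bar\nu$ with probability at most

$$k^3e^{2h/C_0-\beta h/4}\le\tau:=k^3e^{-\beta h/8}.$$

*Step 2: choosing the subfamily.* Draw $M=\lceil e^{\beta h/32}\rceil$ independent samples $x^1,\dots,x^M$ from $\bar\nu$. By (12) and $k\le B$,

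$$kM^2\tau\le4k^4e^{-\beta h/16}\le1/4.$$

We claim that both of the following hold with positive probability:

(a) No sample, regarded as a plan, captures another sample.

(b) Every plan of size at most $B$ captures fewer than $2B$ samples.

Because $|x^j|\le B$, property (a) fails with probability at most $M^2\tau\le1/4$.

Suppose that $\mathcal Q$ violates (b), and delete its components that lie in no sample. The remaining plan is described by a list of $B$ pairs $(j,a)$, with repetitions allowed, where $(j,a)$ names the $a$th smallest element of $x^j$. At least $B$ captured samples have indices that do not occur in the list.

There are at most $(Mk)^B$ lists and at most $M^B$ choices of $B$ further indices. Fix one of each, and condition on the samples named in the list. This determines the plan, with out-of-range pairs ignored. The other $B$ samples are independent, so all of them are captured with probability at most $\tau^B$. Hence (b) fails with probability at most $(kM^2\tau)^B\le1/4$.

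Fix samples satisfying (a) and (b), and take them as the feasible set. Then $W\le v\le2W$, so $v\ge h/2=\kappa/(20\ell)$.

*Step 3: comparing costs.* Put $\varepsilon_i=1-2\xi_i$ and

$$T(\mathcal Q)=\mathbb E\max_j\sum_{i\in x^j\cap\mathcal Q}\varepsilon_id_i.$$

We have $2C_{\mathcal Q}(\xi,x)=d(x)-\sum_{i\in x\cap\mathcal Q}\varepsilon_id_i$, and the values $d(x^j)$ differ by at most one. By (1),

$$2(\gamma(\mathcal Q)-\Gamma_N)\ge T(\mathcal N)-T(\mathcal Q)-1.\tag{13}$$

By (a), the vectors $(d_i\mathbf 1\{i\in x^j\})_i$ have pairwise squared distances at least $2W-2\beta W\ge W$. Since $\log M\le h/2\le W$, inequality (10) gives $T(\mathcal N)\ge\alpha\sqrt{W\log M}$.

Now let $|\mathcal Q|\le B$. Split the samples according to whether $\mathcal Q$ captures them, and restrict their vectors to $\mathcal Q$. Add the zero vector to each group, so that the overall maximum is at most the sum of the two group maxima. The uncaptured group has at most $M+1\le M^2$ vectors, each of squared norm at most $\beta W$. The captured group has at most $2B$ vectors, each of squared norm at most $2W$. By (11),

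$$T(\mathcal Q)+1\le2\sqrt{\beta W\log M}+2\sqrt{W\log(2B)}+1\le\frac\alpha2\sqrt{W\log M}+4\sqrt{W\log(2B)}.$$

By (12), $\log M\ge256\alpha^{-2}\log(2B)$, so the last term is at most $(\alpha/4)\sqrt{W\log M}$. Substituting in (13) gives

$$\gamma(\mathcal Q)-\Gamma_N\ge\frac\alpha8\sqrt{W\log M}\ge\frac{\sqrt\beta}{2}\sqrt{\frac v2\cdot\frac{\beta\kappa}{320\ell}}\ge\sqrt{\frac{v\kappa}{C_0\ell}}.\qquad\square$$

When $\kappa$ is a constant fraction of $k$, the factor $\ell$ is bounded. This gives a characterization with no logarithmic loss.

**Corollary 2.** *Inequality (4) holds whenever $B\ge k$. Moreover, if $(\mathcal X_k)$ is a sequence of feasible sets whose solutions have at most $k$ components, the following are equivalent.*

(i) *For every $\epsilon>0$ there is an integer $b\ge1$ such that, for all large $k$, every instance on a subfamily of $\mathcal X_k$ with all $d_i\le1$ satisfies $\Gamma_{bk}-\Gamma_N\le\epsilon k$.*

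(ii) *For every $\epsilon>0$ there is an integer $b\ge1$ such that $\kappa_{bk}(\mathcal X_k)\le\epsilon k$ for all large $k$.*

**Proof.** The upper bound in (4) follows from Theorem 2 and monotonicity under subfamilies. If the left side of (4) is positive, then $\kappa_{C_0B}>C_0\log(ek)\log(2B)>1$. Hence $\ell\le\log(ek)$, and Theorem 3 gives the lower bound.

Since $v\le k$, Theorem 2 shows that (ii) implies (i). Suppose that (ii) fails for some $\epsilon\in(0,1)$. For every $b$, infinitely many $k$ then satisfy $\kappa_{C_0bk}(\mathcal X_k)>\epsilon k$, and for these $\ell\le\log(e/\epsilon)$. For large such $k$, Theorem 3 applies with $B=bk$. It gives a price of at least $\epsilon k/(\sqrt{20C_0}\log(e/\epsilon))$. This fraction of $k$ does not depend on $b$, so (i) fails. □

**Remark 2.** Theorem 3 is false without the passage to a subfamily. Let solutions select one item from each of $k$ groups of size $n$. Taking $\mu$ uniform in (8) gives $e^{-\kappa_A}\le e^{-k}+A/n$, so $\kappa_A\to k$ as $n\to\infty$.

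Now let $p_i=1/2$, probe the $b$ items of lowest nominal cost in each group, and break ties in their favor. A group's optimum is unprobed only if all $b$ are disrupted. By (2), the price with budget $bk$ is at most $2^{-b}\sqrt{kv}$.

## 4. Results for Shortest Path Problems on Lattices

Fix $D\ge2$. A *lattice network* is a finite directed graph with nodes in $\mathbb Z^D$, without parallel arcs, whose arcs join nodes at $\ell_\infty$-distance one. The components are the arcs, and $\mathcal X$ consists of all simple paths from an origin to a destination.

Let $R_D(k,B)$ be the supremum of $\Gamma_B-\Gamma_N$ over such instances in which costs are nonnegative, all $d_i\le1$, and $x^{\xi,\mathcal N}$ has at most $k$ arcs in every scenario. Costs and probabilities may vary from arc to arc.

**Theorem 4.** *There are constants $a_D,b_D>0$ such that*

$$a_D\,k\Big(\frac kB\Big)^{\frac1{2D-2}}\le R_D(k,B)\le b_D\,k\Big(\frac kB\Big)^{\frac1{2D-2}}.$$

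*The upper bound holds for all $k,B\ge1$ and is achieved in expectation by Algorithm 1. The lower bound holds for $k\le B\le a_Dk^D$.*

### 4.1. Upper Bound by Corridor Probing

**Algorithm 1** (Corridor Probing)

1. Set $L=\min\{k,\lfloor(B/(2\cdot9^Dk))^{1/(D-1)}\rfloor\}$. If $L=0$, return the empty plan.
2. Simulate one scenario and compute its full-information shortest path $u_0,u_1,\dots$. Repeat the last node after the path ends.
3. Put $J=\lceil k/L\rceil$. For $0\le j<J$, record $z_j=\lfloor u_{jL}/L\rfloor$, rounding each coordinate.
4. Probe every arc whose tail $u$ satisfies $\|\lfloor u/L\rfloor-z_j\|_\infty\le1$ for some $j$.

**Proof of the upper bound.** If $L=0$, then $B<2\cdot9^Dk$, and the bound $\Gamma_0-\Gamma_N\le k$ from (2) suffices.

Otherwise, let $S$ be the plan produced from scenario $\xi$. It respects the budget, because

$$|S|\le J(3L)^D3^D\le2\cdot9^DkL^{D-1}\le B.$$

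The tail of each arc of the path is within distance $L$ of some $u_{jL}$. Hence $x^{\xi,\mathcal N}\subseteq S$, and the first term of (6) vanishes.

The point $z_0$ is fixed and $\|z_{j+1}-z_j\|_\infty\le1$, so $S$ takes at most $3^{D(J-1)}$ values. Since $v_{\mathcal N}\le k$, Theorem 1 gives

$$\mathbb E\gamma(S)-\Gamma_N\le\sqrt{2kD(J-1)\log3}\le k\sqrt{\frac{2D\log3}{L}}.$$

If $L=k$, the middle expression is zero. If $1\le L<k$, then $L\ge\frac12(B/(2\cdot9^Dk))^{1/(D-1)}$, and the bound follows. □

**Remark 3.** The argument also covers $n\times n$ grids with an origin and a destination attached to opposite sides. Suppose that all costs lie in a fixed compact interval of positive numbers, so that $k=\Theta(n)$. Start the sequence $u_j$ at the first grid node, and also probe the terminal arcs that meet the corridor. The choice of $z_0$ adds at most $\log\lceil n/L\rceil=O(k/L)$ to the entropy.

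The price is therefore $O(n^{3/2}/\sqrt B)$, and $O(n/\epsilon^2)$ probes among the $\Theta(n^2)$ arcs give $\Gamma_B\le(1+\epsilon)\Gamma_N$. By comparison, when $p_i=1/2$ and the $d_i$ are of order one, the second bound in (3) is of order $n^2$ for every $B=o(n^2)$.

### 4.2. Lower Bound by a Hierarchical Network

We build a network in which the planner's route is determined mostly by large random fluctuations. Each possible route contains many small switches, and the budget is too small to probe most of them.

For an integer $n\ge1$, set

$$m=4^{D-1},\qquad R=256m^4,\qquad L=4^n,\qquad r=\lceil(4/3)^n\rceil,\qquad\delta=\frac{2^n}{3^nr}\le1.$$

A *noise arc* costs zero or one with equal probability, and a *free arc* always costs zero. Define the following networks.

- $G_0$ consists of $r$ switches of size $\delta$ in series.
- For $1\le j\le n$, $G_j$ has $m$ parallel branches. Each branch consists of $R4^j$ noise arcs followed by three independent copies of $G_{j-1}$, all in series.

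Every path across $G_n$ meets $r3^n\ge L$ switches. Appendix B realizes $G_n$ as a lattice network, using free arcs as connectors. Every path across that realization has at most $KL-1$ arcs, where $K=9+4(R+4D)$.

**Lemma 3.** *Suppose that all noise arcs and $b$ of the switches of $G_n$ are probed. A path of minimum estimated cost meets at most $bm^{-n}+r3^n/4$ probed switches in expectation.*

**Proof.** For a copy of $G_j$, let $Y$ be its shortest path length when only noise arcs are counted. For $j\ge1$, let $W_1,\dots,W_m$ be the corresponding branch lengths. These are independent, identically distributed integers with minimum $Y$. Each has an independent $\mathrm{Bin}(R4^j,1/2)$ summand, so each of its atoms has probability at most $(R4^j)^{-1/2}$.

Along any path across the copy, the estimated cost of the switches lies in $[0,\theta_j]$, where $\theta_j=3^jr\delta=2^n3^{j-n}$. Call the copy *decisive* if one $W_a$ is smaller than all the others by more than $\theta_j$. Whenever the planner crosses a decisive copy, the planner uses that branch.

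Fix $\sigma\in\{1,2,3\}^n$. Call every copy of $G_0$ *good*. Call a copy of $G_j$ good if it is decisive and the $\sigma_j$th copy of $G_{j-1}$ on its shortest branch is good. We show by induction that, for all real $y$,

$$\Pr[G_j\text{ is not good},\ Y\le y]\le\eta_j\Pr[Y\le y],\qquad\eta_j=\sum_{i=1}^j\frac{m^2(\theta_i+1)}{\sqrt{R4^i}}.\tag{14}$$

The case $j=0$ is immediate. For $j\ge1$, a copy can fail to be good in two ways.

First, it may not be decisive. If also $Y\le y$, then some $a\ne a'$ satisfy $W_a\le y$ and $W_a\le W_{a'}\le W_a+\theta_j$. By the atom bound and $\Pr[W_a\le y]\le\Pr[Y\le y]$, this has probability at most $(\eta_j-\eta_{j-1})\Pr[Y\le y]$.

Second, it may be decisive while the designated subcopy is not good. If also $Y\le y$, then one of the disjoint events

$$\mathcal E_a=\{W_a\le y,\ W_a<W_{a'}\text{ for all }a'\ne a\}$$

occurs, and the $\sigma_j$th subcopy of branch $a$ is not good. Condition on all noise outside that subcopy. Since lengths are integers, $\mathcal E_a$ becomes an event of the form $\{Y'\le y'\}$, where $Y'$ is the subcopy's length. By the induction hypothesis, this case has probability at most $\eta_{j-1}\sum_a\Pr[\mathcal E_a]\le\eta_{j-1}\Pr[Y\le y]$. This proves (14).

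Letting $y\to\infty$, we find that $G_n$ fails to be good with probability at most

$$\eta_n=\frac1{16}\sum_{i=1}^n\big((2/3)^{n-i}+2^{-i}\big)\le\frac14.$$

Each copy of $G_0$ has a position $\sigma$, which records its place in the series at every level. There are $m^n$ copies in each position, and a path meets exactly one of them. When $G_n$ is good for $\sigma$, the planner's copy is found by following shortest branches.

Permuting branches preserves both the noise distribution and goodness, and such permutations act transitively on these $m^n$ copies. Hence the probability that $G_n$ is good and a specified copy is visited is at most $m^{-n}$. Summed over all positions, the good outcomes contribute at most $bm^{-n}$ probed switches in expectation. The remaining outcomes contribute at most $r/4$ for each of the $3^n$ positions. □

**Proof of the lower bound in Theorem 4.** Choose the least integer $n$ for which $L=4^n$ satisfies $kL^{D-1}\ge4KB$. Since $B\ge k$, we have $n\ge1$ and

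$$L\le4(4KB/k)^{1/(D-1)}.\tag{15}$$

If $a_D$ is small enough, then $B\le a_Dk^D$ implies $KL\le k$. Join $q=\lfloor k/(KL)\rfloor\ge k/(2KL)$ copies of $G_n$ in series by free arcs. Every path from origin to destination has at most $k$ arcs. Because $m^n=L^{D-1}$,

$$Bm^{-n}\le\frac k{4K}\le\frac{qL}2\le\frac{qr3^n}2.$$

Take any plan of size at most $B$ and add all noise arcs to it. The resulting plan $\mathcal P$ has no larger expected cost. Applying Lemma 3 in each copy shows that the expected number of unprobed switches on $x^{\xi,\mathcal P}$ is at least

$$qr3^n-Bm^{-n}-qr3^n/4\ge qr3^n/4.$$

This path is independent of the states of the unprobed switches. At each such switch it pays $\delta/2$ in expectation. A fully informed planner can follow the same route and take the cheaper side of the switch, paying $\delta/4$ in expectation. Therefore

$$\Gamma_B-\Gamma_N\ge\frac\delta4\cdot\frac{qr3^n}4=\frac{q\sqrt L}{16}\ge\frac k{32K\sqrt L}.$$

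Inequality (15) completes the proof, after decreasing $a_D$ if necessary. □

## 5. Conclusions

The comparison theorem of Lozano and Borrero extends to plans chosen in hindsight, with an additional term for the information used in the choice. The extension bounds the price of not having full information by a covering exponent of the feasible set. For budgets at least as large as a solution, the same exponent governs the worst case over costs and subfamilies, within the losses shown in (4). For the lattice shortest path problems of Section 4, the extension gives the exact worst-case order and an algorithm that needs one shortest path computation.

We have not determined whether the logarithmic terms in (4) are necessary, or how to compute $\kappa_B$ efficiently. Remark 2 shows that a different parameter is needed when the feasible set and the probabilities are fixed and only the costs vary. We have not optimized the constants in Theorems 3 and 4, which are too large to give useful numbers on small instances.

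## Appendix A. Tie-Breaking and Strict Cost Increases

The bilevel formulation of Lozano and Borrero breaks ties in the estimated cost optimistically, using the actual cost. Their formula for $\Gamma_0$ and the proof of their Corollary 1 instead use a single solution in all scenarios when nothing is probed, as our convention does. The two conventions agree whenever minimizers are unique.

Optimistic tie-breaking can only decrease $\Gamma_B$, and it leaves $\Gamma_N$ unchanged. All our upper bounds on $\Gamma_B-\Gamma_N$ therefore hold under either convention.

For the lower bounds, note that (1) is continuous in $(c,d)$. An arbitrarily small generic perturbation with $c_i\ge0$ and $0<d_i\le1$ removes all ties, because there are finitely many plans, scenarios, and pairs of solutions. The lower bounds thus hold, with arbitrarily small loss, under optimistic tie-breaking and strictly positive cost increases. The limit of $k$ arcs in Section 4.2 is unaffected, since it holds for every feasible path.

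## Appendix B. Embedding the Hierarchical Network

We place $G_j$ in a box $[0,l_j]\times[0,2\cdot4^j-1]^{D-1}$, with entry $0$ and exit $l_je_1$.

For $G_0$, take $l_0=2r$. For $0\le a<r$, place an uncertain arc from $2ae_1$ to $(2a+1)e_1$. Its fixed-cost alternative follows the other three sides of the unit square in direction $e_2$. A free arc then leads to $(2a+2)e_1$. Every path has at most $h_0=4r$ arcs.

For $G_j$, divide the cross-section into $m$ cubes, each with $2\cdot4^{j-1}$ lattice points per side. Start one branch at the lowest corner of each cube, in the hyperplane where the first coordinate is zero. The branch has $R4^j$ noise arcs in direction $e_1$, and then three translates of $G_{j-1}$, each followed by a free arc. Thus $l_j=R4^j+3(l_{j-1}+1)$. The boxes of the subcopies are pairwise disjoint and avoid the two end hyperplanes.

In the first hyperplane, join the entry to the branch starts by a free out-tree that increases the coordinates in order. In the last hyperplane, use the reversed tree. Each tree has depth at most $2(D-1)4^j$, and the paths of the embedded network correspond exactly to those of $G_j$.

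The largest number $h_j$ of arcs on a path satisfies $h_j\le3h_{j-1}+(R+4D)4^j$. Since $r3^n\le2L$,

$$h_n\le4r3^n+(R+4D)\sum_{j=1}^n3^{n-j}4^j\le8L+4(R+4D)L\le KL-1.$$
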